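\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\om}{\omega_2^{\varphi}}

\title{Ditzian-Totik estimates with constant one for the Bernstein and Sz\'asz-Mirakyan operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L_n$ be the Bernstein or the Sz\'asz-Mirakyan operator. We prove that $\|L_nf-f\|\leq \om(f;2/\sqrt n)$ for every $n$ and every continuous $f$ with finite Ditzian-Totik modulus. The constant $1$ is best possible, even at each irrational point. This strengthens P\u{a}lt\u{a}nea's optimal estimate for Bernstein polynomials in terms of the ordinary modulus. For the step $1/\sqrt n$, the best constant at a point $x$ is at most $1+o(1)$ as $n\varphi^2(x)\to\infty$, but the best uniform constant exceeds $1$. It lies in $[5/4,11/6]$ for the Bernstein operators and in $[1.05,1.62]$ for the Sz\'asz-Mirakyan operators.
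\end{abstract}

\section{Introduction and main results}\label{sec1}

In what follows, $n$ is a positive integer, $\|\cdot\|$ is the supremum norm, and $y_{\pm}=\max(0,\pm y)$. For $0<x<1$, let $X$ be a binomial random variable with
\[
p_k=P(X=k)=\binom nk x^k(1-x)^{n-k},\quad k=0,\ldots,n.
\]
The $n$th Bernstein polynomial of $f\in C[0,1]$ is $B_nf(x)=\E f(X/n)$. We look for the best constants in estimates of $B_nf-f$ in terms of the Ditzian-Totik modulus
\[
\om(f;\delta)=\sup|f(t-h\varphi(t))-2f(t)+f(t+h\varphi(t))|,\qquad \varphi(t)=\sqrt{t(1-t)}.
\]
The supremum runs over $0\leq h\leq\delta$ and all $t$ for which the expression is defined. For the Sz\'asz-Mirakyan operator $S_n$, the domain is $[0,\infty)$ and the weight is $\varphi(t)=\sqrt t$.

Knoop and Zhou \cite{KnoopZhou} and Totik \cite{Totik} showed that $\om(f;1/\sqrt n)$ gives the exact order of $\|B_nf-f\|$. The direct inequality
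\begin{equation}\label{direct}
\|B_nf-f\|\leq K\,\om\left(f;\frac1{\sqrt n}\right)
\end{equation}
was proved with $K=4$ by Adell and Sang\"uesa \cite{AdellSanguesa}, with $K=3$ by Gavrea et al.\ \cite{Gavrea}, and with $K=2.5$ by P\u{a}lt\u{a}nea \cite{Paltanea04}. For $S_n$, Adell and C\'ardenas-Morales \cite{AC23} obtained $K=2.43$; see also their note \cite{AC25} on Poisson tails, which is the starting point of this work. Functions with a narrow peak at an endpoint show that $K\geq1$, whatever the step.

The optimal constant is known for the ordinary second modulus $\omega_2$, which corresponds to $\varphi\equiv1$. Indeed, P\u{a}lt\u{a}nea \cite{Paltanea03} showed that
\begin{equation}\label{palt}
\|B_nf-f\|\leq\omega_2\left(f;\frac1{\sqrt n}\right).
\end{equation}
However, this modulus does not always give the correct order of approximation. Our first result attains the constant $1$ with a modulus that does.

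\begin{theorem}[Constant one]\label{th1}
For every $f\in C[0,1]$ and every $n$,
\begin{equation}\label{main}
\|B_nf-f\|\leq\om\left(f;\frac2{\sqrt n}\right).
\end{equation}
For each $n$ and each irrational $x\in(0,1)$, the constant $1$ in front of the modulus is best possible for $|B_nf(x)-f(x)|$. If the step is replaced by $c/\sqrt n$, with $c<\sqrt2$, then \eqref{main} fails for $n=2$.
\end{theorem}

Since $2\varphi\leq1$, inequality \eqref{main} contains \eqref{palt}. The gain can be a power of $n$. For $f(t)=\sqrt t$, the right-hand sides of \eqref{palt} and \eqref{main} have orders $n^{-1/4}$ and $n^{-1/2}$, respectively.

Turning to the step $1/\sqrt n$, denote by $K_n(x)$ the least constant such that
\[
|B_nf(x)-f(x)|\leq K_n(x)\,\om\left(f;\frac1{\sqrt n}\right),\quad f\in C[0,1].
\]

\begin{theorem}[Away from the endpoints]\label{th2}
For every $\varepsilon>0$, there is $\lambda>0$ such that $K_n(x)\leq1+\varepsilon$ whenever $n\varphi^2(x)>\lambda$. Moreover, $K_n(x)\geq1$ for every $n$ and every irrational $x\in(0,1)$.
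\end{theorem}

\begin{theorem}[Uniform constant]\label{th3}
The best constant $K=\sup_{n,x}K_n(x)$ in \eqref{direct} satisfies $5/4\leq K\leq11/6$.
\end{theorem}

Thus the best constant in \eqref{direct} is larger than $1$, and it is determined by points at distance $O(1/n)$ from the endpoints. We do not find its exact value, nor the least $c\in[\sqrt2,2]$ allowed in Theorem \ref{th1}. Our proof of Theorem \ref{th2} gives no explicit $\lambda$.

The constant $1$ is already needed for linear interpolation between the two nodes next to $x$. Hence \eqref{main} leaves no room for an additive term coming from the tails of $X$, however small. We instead reach each distant node by successive reflections, and compensate its contribution by those of the nodes about which we reflect.

The upper bounds are proved in Section \ref{sec2} and the lower bounds in Section \ref{sec3}. Section \ref{sec4} gives the corresponding results for the Sz\'asz-Mirakyan operator.

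\section{The proofs}\label{sec2}

Fix $c>0$ and put $\mu=nx$. For $0\leq t\leq n$, let
\[
V(t)=\frac{t(n-t)}n,\qquad H(t)=t\log\frac t\mu+(n-t)\log\frac{n-t}{n-\mu}.
\]
The Kullback-Leibler divergence $H$ satisfies $H(\mu)=H'(\mu)=0$, $H''=1/V$, and $0\leq H(t)\leq(t-\mu)^2/V(\mu)$. Note that $1/V$ is convex.

An interval $[a,b]\subseteq[0,n]$ is called \emph{short} if $(b-a)^2\leq4c^2V((a+b)/2)$, and \emph{long} otherwise. By the concavity of $\sqrt V$, subintervals of short intervals are short. Write $\Delta_h^2u(t)=u(t-h)-2u(t)+u(t+h)$. We say that $u\in C[0,n]$ is \emph{admissible} if $u(\mu)=1$ and $|\Delta_h^2u(t)|\leq1$ whenever $[t-h,t+h]$ is short. Admissibility is preserved by adding multiples of $t-\mu$, and by the symmetry $(t,\mu)\mapsto(n-t,n-\mu)$.

For $\omega>\om(f;c/\sqrt n)$, both functions $u(t)=1\pm(f(t/n)-f(x))/\omega$ are admissible. Therefore, a bound $\E u(X)\geq-\varepsilon$ for all admissible $u$ implies that
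\[
|B_nf(x)-f(x)|\leq(1+\varepsilon)\,\om(f;c/\sqrt n).
\]
We always write $w=u-1$. Then $w(\mu)=0$, and
\begin{equation}\label{refl}
2w(t)\leq u(i)+w(2t-i)
\end{equation}
whenever the interval with endpoints $i$ and $2t-i$ is short.

Part (a) of the following result is a classical inequality of Whitney type (cf.\ \cite{Whitney,NgNikodem,Paltanea04}).

\begin{lemma}\label{lem4}
Let $u$ be admissible and $0\leq a<b\leq n$. For $a\leq t\leq b$, put
\[
Gu(t)=\frac{(b-t)u(a)+(t-a)u(b)}{b-a}-u(t).
\]
(a) If $[a,b]$ is short, then $|Gu|\leq1$. In particular,
\begin{equation}\label{two}
(b-a)w(t)\leq(b-t)u(a)+(t-a)u(b).
\end{equation}
(b) If $c=1$, then $|Gu|\leq1+GH$.
\end{lemma}
\textit{Proof}. Let $v=\pm Gu$ in case (a), and $v=\pm Gu-GH$ in case (b). Then $v(a)=v(b)=0$. Suppose that $\max v>0$, let $t$ be the leftmost point at which it is attained, and put $h=\min(t-a,b-t,c\sqrt{V(t)})$.

If $t-h=a$ or $t+h=b$, as always happens in case (a), then $-1\leq\Delta_h^2v(t)\leq-v(t)$, as required. Otherwise, we are in case (b) and $h^2=V(t)$. The convexity of $1/V$ gives $\Delta_h^2H(t)\geq1$. Hence $\Delta_h^2v(t)\geq0$, contrary to the choice of $t$. \hfill$\Box$

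\subsection{Proof of the upper bound in Theorem \ref{th1}}

Here $c=2$. By continuity, we may assume that $\mu$ is not an integer. Directly from the definition, every interval of length at most $4$ is short. Long intervals of length $5$ exist only if $n\in\{5,6\}$, and then all intervals of that length are long. Long intervals of length $6$ exist only if $n\leq11$.

Let $m_k=k(1-x)p_k$, with $m_{n+1}=0$. We use de Moivre's identity (see \cite{DiaconisZabell})
\begin{equation}\label{moivre}
(k-\mu)p_k=m_k-m_{k+1}.
\end{equation}
Put $m=m_{\lceil\mu\rceil}$ and $M(k)=\log(m/m_k)$, $1\leq k\leq n$. Since $M(k+1)-M(k)=H'(k)$, the sequence $M$ is convex and has its minimum $0$ at $\lceil\mu\rceil$. By \eqref{moivre}, there are random variables $J_-<\mu<J_+$ with
\[
P(J_-=j)=\frac{(\mu-j)p_j}m,\qquad P(J_+=k)=\frac{(k-\mu)p_k}m,\qquad j<\mu<k.
\]
Their tails are
\[
\tau(j):=P(J_-\leq j)=e^{-M(j+1)},\qquad \tau(k):=P(J_+\geq k)=e^{-M(k)}.
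\]
An integer $l\in[0,n]$ is called \emph{central} if $\tau(l)\geq e^{-1/4}$. Both $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$ are central.

\begin{lemma}\label{lem5}
(a) For integers $1\leq i<i+D<i+N\leq n$, we have
\[
M(i+N)-M(i)-\frac ND\big(M(i+D)-M(i)\big)\geq\frac{N(N-D)}{2V(y)},\quad y=i+\frac{N+D}3-\frac12.
\]
(b) If $j<\mu<k$ are integers and $[j,k]$ is long, then $\tau(j)\tau(k)\leq e^{-64/25}$.
\end{lemma}
\textit{Proof}. We have $\Delta_1^2M(l)=H'(l)-H'(l-1)\geq1/V(l-1/2)$. The left-hand side in (a) is a combination of $\Delta_1^2M(l)$, $i<l<i+N$, with nonnegative weights. Testing it on $l^2/2$ and $l^3/6$, we see that these weights have sum $N(N-D)/2$ and barycenter $y+1/2$. Jensen's inequality gives (a).

For (b), put $i=j+1$ and $N=k-i\geq4$. The same argument, now with symmetric weights, yields
\[
M(i)+M(k)-M(i+\lfloor N/2\rfloor)-M(i+\lceil N/2\rceil)\geq\frac{\lfloor N^2/4\rfloor}{V((j+k)/2)}\geq\frac{16\lfloor N^2/4\rfloor}{(N+1)^2}\geq\frac{64}{25}.
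\]
Since $M\geq0$, the result follows. \hfill$\Box$

\medskip
The next lemma is the main step.

\begin{lemma}\label{lem6}
Let $j<\mu$ be central, and let $u$ be admissible with $u(j)=0$. Then
\[
\sum_{k>\mu}p_ku_-(k)\leq\frac9{10}\sum_{j<i<\mu}p_iu_+(i)+\frac1{10}\sum_{i>\mu}p_iu_+(i).
\]
\end{lemma}
\textit{Proof}. If $k>\mu$ and $[j,k]$ is short, then $u(k)\geq0$ by \eqref{two}. So consider $k>\mu$ such that $[j,k]$ is long. Let $L\geq5$ be the least length of a long subinterval of $[j,k]$ with integer endpoints, and put
\[
\nu=L-1,\qquad d=\lfloor\nu/4\rfloor,\qquad\rho=\frac\nu{\nu-2d}\leq2,\qquad i_r=k-\nu-rd.
\]
Let $R\geq0$ be the last index with $i_R>j$. All these quantities depend on $k$. Since $L$ is nonincreasing in $k$, the map $k\mapsto i_r$ is injective for each fixed $r$.

\smallskip
\emph{Step 1. Reflections.} We claim that
\begin{equation}\label{chain}
u_-(k)\leq(2\rho-1)u_+(i_0)+\sum_{r=1}^R\rho^{r+1}u_+(i_r).
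\end{equation}
Starting from $t=\mu$, replace $t$ by $2t-j$ as long as $t\leq j+\nu/2$. By \eqref{refl}, we arrive at a point $t_{R+1}\in(j+\nu/2,k]$ with $w(t_{R+1})\geq0$. For $r=R,\ldots,1$, define
\[
t_r=\begin{cases}2t_{r+1}-i_r,&t_{r+1}\leq i_r+\nu/2,\\ t_{r+1},&\text{otherwise}.\end{cases}
\]
Inductively, $t_{r+1}-i_r>\nu/2-d\geq\nu/4$ and $t_r\in(i_r+\nu/2,k]$. Each reflection takes place inside $[j,j+\nu]$ or $[i_r,i_r+\nu]$, and these intervals are short.

Put $A_{R+1}=0$ and $A_r=w_-(t_r)/(t_r-i_r)$. Since $z/(z-d)\leq\rho$ for $z\geq\nu/2$, we have
\[
\frac{w_-(t_{r+1})}{t_{r+1}-i_r}\leq\rho A_{r+1},\quad 0\leq r\leq R.
\]
If we reflect about $i_r$, then $t_r-i_r>\nu-2d=\nu/\rho$. Thus \eqref{refl} gives, in either case, $A_r\leq\rho A_{r+1}+\rho u_+(i_r)/\nu$ for $1\leq r\leq R$. Finally, \eqref{two} applied to $t_1\in[i_0,k]$ gives $u_-(k)\leq\nu\rho A_1+(2\rho-1)u_+(i_0)$. This shows \eqref{chain}.

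\smallskip
\emph{Step 2. Comparison of probabilities.} Let $i=i_r$ and $N=k-i=\nu+rd$. Put $D=1$ if $i>\mu$, and $D=2d$ if $i<\mu$, so that $D\leq N/2$. We claim that
\begin{equation}\label{decay}
M(k)-M(i)\geq\frac{24N(N-D)}{L(4N-2D+3)}-\frac N{4D}\,1_{\{i<\mu\}}.
\end{equation}
Observe that $M(i+D)-M(i)\geq0$ if $i>\mu$. If $j<i<\mu$, this difference is at least $-M(j+1)\geq-1/4$. Moreover, if $[a,b]$ is long and has length $L$, then the concavity and nonnegativity of $V$ give
\begin{equation}\label{V}
V(y)\leq\frac L8\max(y-a,b-y),\quad0\leq y\leq n.
\end{equation}
Hence Lemma \ref{lem5}(a) yields \eqref{decay} once the maximum in \eqref{V} is at most
\[
Q=\frac{2N-D}3+\frac12.
\]
Note that $Q\geq L/2$. If $[k-L,k]$ is long, we use this interval, because $k-y=Q$.

Suppose that $[k-L,k]$ is short. Then $L\geq6$. By concavity, $[j,j+L]$ is long and $V$ increases on $[j,j+L/2]$, so that $V<L^2/16$ there. We first check that
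\begin{equation}\label{near}
3(\lfloor\mu\rfloor-j)\leq L-3.
\end{equation}
Otherwise, $b=\lceil(L-2)/3\rceil$ satisfies $j+b<\mu$ and $b\leq L/2$, whence
\[
M(j+1)\geq\sum_{l=j+1}^{j+b}\big(H'(j+b)-H'(l)\big)>\frac{8b(b-1)}{L^2}\geq\frac14.
\]
For the last inequality, use $b=2$ if $6\leq L\leq8$, and $b(b-1)\geq(L-2)(L-5)/9$ if $L\geq8$. This contradicts the fact that $j$ is central.

Since $M(i+N)-M(i)$ increases with $i$, we may keep $N$ and $D$ fixed and replace $i$ by $j+1$ if $i<\mu$, and by $\lceil\mu\rceil$ if $i>\mu$. For the new $i$, we have $j+L-y\leq i+N-y=Q$. The inequality $y-j\leq Q$ amounts to $3(i-j-1)\leq N-2D$. This is clear in the first case and follows from \eqref{near} in the second. Thus \eqref{decay} holds.

\smallskip
\emph{Step 3. Summation.} We have $p_k/p_i=(i/k)e^{M(i)-M(k)}$ and $i/k\leq1-\nu/n\leq\kappa$, where $\kappa=1/3$ if $\nu=4$, $\kappa=6/11$ if $\nu=5$, and $\kappa=1$ otherwise. Note that $4N(N-1)/(4N+1)\geq N-5/4$. For $D\geq2$, the derivative of $N(N-D)/(4N-2D+3)$ with respect to $N$ is at least $1/4$. Hence \eqref{decay} gives
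\[
\rho^r\frac{p_k}{p_i}\leq\begin{cases}\alpha q^r,&i>\mu,\\ \beta(qe^{1/8})^r,&i<\mu,\end{cases}
\]
where
\[
q=\rho e^{-6d/L},\quad\alpha=\kappa\exp\left(-\frac{6\nu-7.5}L\right),\quad\beta=\kappa\exp\left(\frac\nu{8d}-\frac{24\nu(\nu-2d)}{L(4\nu-4d+3)}\right).
\]
These numbers have the following upper bounds.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\nu$&$4$&$5$&$6$&$7$&$\geq8$\\
\midrule
$\rho$&$2$&$5/3$&$3/2$&$7/5$&$2$\\
$q$&$0.603$&$0.614$&$0.637$&$0.662$&$0.596$\\
$\alpha$&$0.0123$&$0.0129$&$0.0171$&$0.0135$&$0.0112$\\
$\beta$&$0.043$&$0.044$&$0.060$&$0.050$&$0.085$\\
\bottomrule
\end{tabular}
\end{center}
For the last column, note that $z=d/\nu\in[2/11,1/4]$ and $\nu/L\geq8/9$. Thus $q\leq e^{-16z/3}/(1-2z)$, and this convex function need only be evaluated at the two endpoints. Also, $\alpha\leq e^{-9/2}$ and $\beta\leq\exp(11/16-256/81)$.

In all cases, we therefore have
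\[
(2\rho-1)\alpha\leq0.04,\quad\rho\alpha\leq0.03,\quad q\leq2/3,\quad\beta\leq0.085,\quad qe^{1/8}\leq0.76.
\]
Multiply \eqref{chain} by $p_k$ and sum over $k$. By injectivity, each $i$ occurs at most once for each $r$. So the coefficient of $p_iu_+(i)$ is at most
\[
0.04+0.03\sum_{r\geq1}(2/3)^r=\frac1{10}\quad(i>\mu),\qquad 0.085\Big(3+2\sum_{r\geq1}0.76^r\Big)<\frac9{10}\quad(i<\mu).
\]
The lemma is proved. \hfill$\Box$

\medskip
We can now prove \eqref{main}. Let $u$ be admissible and put $s(l)=u(l)/(l-\mu)$ for integers $l\in[0,n]$. By \eqref{two},
\begin{equation}\label{slopes}
s(j)\leq s(k),\quad\text{if }j<\mu<k\text{ and }[j,k]\text{ is short}.
\end{equation}
Let $a$ be the maximum of $s$ over the central integers below $\mu$, and let $b$ be its minimum over the central integers above $\mu$. By Lemma \ref{lem5}(b) and \eqref{slopes}, $\delta=b-a\geq0$. With $Y=s(J_+)-a$ and $Z=b-s(J_-)$, we have
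\begin{equation}\label{YZ}
\frac1m\E u(X)=\E Y+\E Z-\delta.
\end{equation}
Apply Lemma \ref{lem6} to $u(t)-a(t-\mu)$, and its mirror image to $u(t)-b(t-\mu)$. This gives
\[
\E Y_-\leq\frac9{10}\E(Z-\delta)_++\frac1{10}\E Y_+,\qquad\E Z_-\leq\frac9{10}\E(Y-\delta)_++\frac1{10}\E Z_+.
\]
Consequently,
\begin{align}
\E Y+\E Z&\geq\frac9{10}\big(\E\min(Y_+,\delta)+\E\min(Z_+,\delta)\big)\nonumber\\
&=\frac9{10}\int_a^b\big(P(s(J_+)\geq z)+P(s(J_-)\leq z)\big)\,dz.\label{layer}
\end{align}
Fix $z\in(a,b)$. Let $k>\mu$ be the least integer with $s(k)<z$, and let $j<\mu$ be the greatest integer with $s(j)>z$. If one of them does not exist, we take the corresponding $\tau$ to be $0$. The integrand in \eqref{layer} is at least $2-\tau(j)-\tau(k)$.

Neither $j$ nor $k$ is central. If both exist, then $[j,k]$ is long, by \eqref{slopes}. Thus $\tau(j)$ and $\tau(k)$ are at most $e^{-1/4}$, and their product is at most $e^{-64/25}$. It follows that
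\[
\tau(j)+\tau(k)\leq e^{-1/4}+e^{1/4-64/25}<0.879<\frac89.
\]
Hence the integrand exceeds $10/9$, and \eqref{YZ} and \eqref{layer} give $\E u(X)\geq0$. \hfill$\Box$

\subsection{Proof of the upper bound in Theorem \ref{th2}}

Here $c=1$. Put $\sigma^2=V(\mu)=n\varphi^2(x)$, and let $g$ be the standard normal density. It suffices to show that any sequence of triples $(n,x,u)$, with $u$ admissible and $\sigma\to\infty$, has a subsequence along which $\lim\E u(X)\geq0$.

\smallskip
\emph{Step 1. A limit function.} For $\sigma\geq1$, we have $\mu\pm\sigma\in[0,n]$. Adding a multiple of $t-\mu$, we may assume that $u(\mu-\sigma)=u(\mu+\sigma)$. This common value lies in $[1/2,3/2]$. We then have
\[
|u(\mu+\sigma z)|\leq C(1+z^2)
\]
with an absolute constant $C$. For $|z|\leq1$, this follows from Lemma \ref{lem4}(a). For $z>1$, use Lemma \ref{lem4}(b) at the point $\mu$ of $[\mu-\sigma,\mu+\sigma z]$. The case $z<-1$ is symmetric.

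Let $U_\sigma(z)=u(k)$ if $|\mu+\sigma z-k|<1/2$ for some $k\in\{0,\ldots,n\}$, and $U_\sigma(z)=0$ otherwise. Along a subsequence, $U_\sigma$ converges weak-$*$ on bounded intervals to a function $U$ of at most quadratic growth. The local limit theorem and the bound $\E(X-\mu)^4\leq3\sigma^4+\sigma^2$ imply that
\[
\E u(X)\longrightarrow\int_{-\infty}^\infty U(z)g(z)\,dz.
\]

\emph{Step 2. Inequalities for $U$.} Let $(y_l)_{l\geq1}$ be a bounded sequence with $y_1=0$ and $|y_{l+1}-y_l|\leq1$. We claim that
\begin{equation}\label{limit}
U(-s)+\sum_{l\geq1}2^{-l}U(s+2y_l-y_{l+1})\geq0,\quad\text{for a.e. }s\in(-1,1).
\end{equation}
Choose $d_l\in(2^l-2)\mu+\mathbb Z$ with $d_1=0$ and $|d_l-(\sigma-\sqrt\sigma)y_l|\leq1$. For an integer $i$ with $|i-\mu|\leq\sigma$, put $t_l=2\mu-i+d_l$. The numbers $2t_l-t_{l+1}$ are integers. Since $|V'|\leq1$, we have $\sqrt{V(t_l)}=\sigma+O(1)$. Hence $|t_{l+1}-t_l|\leq\sqrt{V(t_l)}$ for large $\sigma$, uniformly in $i$ and $l$. Iterating \eqref{refl}, we obtain
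\[
0\leq u(i)+w(t_1)\leq u(i)+\sum_{l\geq1}2^{-l}u(2t_l-t_{l+1}).
\]
This is \eqref{limit} for $U_\sigma$ and $|s|<1-1/\sigma$, with the shifts $(2d_l-d_{l+1})/\sigma$. These shifts tend to $2y_l-y_{l+1}$, and the claim follows.

In the same way, \eqref{two} at $t=\mu$, applied to intervals with integer endpoints and length $\lfloor2(\sigma-\sqrt\sigma)\rfloor$, gives
\begin{equation}\label{limit2}
(1-s)U(s+1)+(1+s)U(s-1)\geq0,\quad\text{for a.e. }s\in(-1,1).
\end{equation}
The even part of $U$ also satisfies \eqref{limit} and \eqref{limit2}, so we may assume that $U$ is even. Taking $y_l\equiv0$ shows that $U\geq0$ on $(0,1)$. For a.e.\ $s\in(0,1)$, we also have
\begin{align}
3U(s)+2U(1+s)+U(2-s)&\geq0,\label{i1}\\
3U(s)+2U(1/2+s)+U(1-s)&\geq0,\label{i2}\\
2U(s)+U(1+s)+U(1-s)&\geq0,\label{i3}\\
U(1+s)+\frac{1+s}{1-s}U(1-s)&\geq0,\label{i4}
\end{align}
and, for each integer $r\geq2$,
\begin{equation}\label{i5}
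U(s+r)+2U(s+r-3)+3\cdot2^{r-2}U(s)+3\sum_{l=1}^{r-2}2^{r-2-l}U(s+l-2)\geq0.
\end{equation}
Inequality \eqref{i4} is \eqref{limit2}. The others come from \eqref{limit}, with the respective sequences
\begin{gather*}
(0,-1,0,-1,\ldots),\qquad(0,-\tfrac12,0,-\tfrac12,\ldots),\qquad(0,-1,-1,\ldots),\\
(0,1,\ldots,r-2,r-1,r-2,r-1,\ldots).
\end{gather*}

\emph{Step 3. Reconstruction of the normal density.} Fix an integer $R\geq2$. We multiply \eqref{i1}--\eqref{i5}, with $r\leq R$, by nonnegative weights, integrate over $s$, and add. The result has the form $\int_0^{R+1}UW\geq0$. We choose the weights so that $W=g$ on $(1,R+1)$ and $W\leq g$ on $(0,1)$. Then $\int_0^{R+1}Ug\geq0$, and letting $R\to\infty$ finishes the proof.

For $1\leq l<r$, the term $U(s+l)$ occurs in \eqref{i5} only if $r\geq l+3$, and its coefficient is at most $2^{r-l-2}$. Moreover,
\[
\sum_{r\geq l+3}2^{r-l-2}g(s+r)\leq g(s+l)\sum_{d\geq3}2^{d-2}e^{-d-d^2/2}\leq0.0012\,g(s+l).
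\]
Thus, successively for $r=R,\ldots,2$, we can give \eqref{i5} a weight in $[0,g(s+r)]$ such that $W(s+r)=g(s+r)$. These inequalities contribute at most $0.0003$ to $W(1+s)$. Since $\sum_{r\geq4}3\cdot2^{r-1}g(r)<0.004$, they contribute at most $\Psi(s)+0.004$ to $W(s)$, where
\[
\Psi(s)=3g(2+s)+2g(3-s)+8g(3+s)+3g(4-s).
\]

Give \eqref{i1} the weight $a(s)$, the piecewise linear interpolant of the values in the table below. Give \eqref{i2} the weight $0.064(1-s)1_{\{s>1/2\}}$, and \eqref{i4} the weight $0.074(1-4s)_+$. Together they contribute to $W(1+s)$ the amount
\[
A(s)=2a(s)+a(1-s)+0.064(1-2s)_++0.074(1-4s)_+.
\]
\begin{center}
\begin{tabular}{cccccc}
\toprule
$s$&$0$&$1/4$&$1/2$&$3/4$&$1$\\
\midrule
$a(s)$&$0.051$&$0.070$&$0.042$&$0.007$&$0$\\
$A(s)$&$0.240$&$0.179$&$0.126$&$0.084$&$0.051$\\
$g(1+s)$&$0.24197$&$0.18265$&$0.12952$&$0.08628$&$0.05399$\\
$\Theta(s\pm)\leq$&$0.376$&$0.373$&$0.336$&$0.259$&$0.226$\\
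$g(s)$&$0.39894$&$0.38667$&$0.35207$&$0.30114$&$0.24197$\\
\bottomrule
\end{tabular}
\end{center}
On $[1,2]$, we have $0\leq g''\leq0.18$, so $g$ lies at most $0.0015$ below its chords over intervals of length $1/4$. The table then gives $0.0003\leq g(1+s)-A(s)\leq0.004$ on $[0,1]$. Therefore, a weight in $[0,0.004]$ for \eqref{i3} makes $W(1+s)=g(1+s)$. This adds at most $0.012$ to $W(s)$.

Collecting all the contributions, we get $W\leq\Theta$ on $(0,1)$, where
\begin{align*}
\Theta(s)={}&\Psi(s)+0.016+3a(s)+0.064\,s\,1_{\{s<1/2\}}\\
&+0.192(1-s)1_{\{s>1/2\}}+0.074\cdot1_{\{s>3/4\}}.
\end{align*}
Since $g$ is concave on $[0,1]$ and convex on $[1,\infty)$, the function $\Theta-g$ is convex between consecutive nodes of the table. Its one-sided limits at the nodes are negative. Hence $W\leq g$ on $(0,1)$. \hfill$\Box$

\subsection{Proof of the upper bound in Theorem \ref{th3}}

Again $c=1$. If $n=1$, the interval $[0,1]$ is short and $K_1(x)\leq1$. Let $n\geq2$. The law of $X$ is a mixture of laws with mean $\mu$ carried by at most two points. Hence Lemma \ref{lem4}(b) gives
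\begin{equation}\label{entropy}
K_n(x)\leq1+\E H(X)=1+T_n(x)+T_n(1-x),\qquad T_n(x)=\E X\log\frac X\mu.
\end{equation}
Let $h_k$ be the $k$th harmonic number and $\gamma$ Euler's constant. The standard expansion of $h_k$ reads $k\log k=kh_k-\gamma k-1/2+\epsilon_k$, where $\epsilon_0=1/2$ and $0<\epsilon_k<1/(12k)$ for $k\geq1$. Put $q=1-x$. If $X'$ is binomial with parameters $n-1$ and $x$, then $\E Xh_X=\mu\E h_{X'+1}$ and $\E h_{X'}=\sum_{l=1}^{n-1}(1-q^l)/l$. It follows that
\[
T_n(x)=\frac q2-x\epsilon_n+\E\epsilon_X-q^{n+1}+\mu\sum_{l>n}\frac{q^l}l.
\]
The last two terms add up to $-q^{n+1}\E(\Gamma/(n+\Gamma))$, where $P(\Gamma=l)=xq^{l-1}$, $l\geq1$. Put $y=(n+1)x/q$. By the Cauchy-Schwarz inequality,
\[
q\,\E\frac\Gamma{n+\Gamma}\geq\frac{q(\E\Gamma)^2}{n\E\Gamma+\E\Gamma^2}=\frac1{y+2}\geq\frac{4-y}9.
\]
Since $\E\epsilon_X\leq1/12+5q^n/12$, we obtain
\begin{equation}\label{T}
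T_n(x)\leq\frac q2+\frac1{12}+\frac{q^n}9\left(y-\frac14\right).
\end{equation}
Finally, $q^ny\leq(1+1/n)(1-1/n)^{n-1}\leq3/4$. Thus $T_n(x)\leq q/2+1/6$, and \eqref{entropy} gives $K_n(x)\leq11/6$. \hfill$\Box$

\section{Lower bounds and comparative discussion}\label{sec3}

Denote by $\{t\}$ the fractional part of $t$. Any second difference of this function is an integer in $(-2,2)$. Therefore, for a positive integer $N$ and $0<\varepsilon<1$, all second differences of the continuous function
\begin{equation}\label{saw}
f(t)=\frac1\varepsilon\int_0^\varepsilon\{Nnt+s\}\,ds
\end{equation}
are at most $1$ in absolute value. At each node $k/n$, this function equals $\varepsilon/2$. For small $\varepsilon$, we thus have $f(x)-B_nf(x)=\{Nnx\}$. If $x$ is irrational, this quantity comes arbitrarily close to $1$. This shows the statements about irrational points in Theorems \ref{th1} and \ref{th2}.

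To go above $1$, we combine a jump at an interior node with peaks at the endpoints. Let $0<\delta<1/20$ and
\[
\psi(t)=\frac12\,\mathrm{sign}(1-t)\left(1-\frac{|t-1|}\delta\right)_+.
\]
Let $\chi$ be either $\psi$ or $\psi_+$; the second choice is needed in Section \ref{sec4}. Define
\[
F(t)=\psi(t)+\sum_{l\geq1}2^{-l}\big(\chi(2^lt)-\chi(2^l(2-t))\big),\quad t\in\mathbb R.
\]
The summands have disjoint supports. We have $F(2-t)=-F(t)$, $|F(t)|\leq\min(1/2,|t|)$, and $|F|\leq1/4$ outside $I=(1-\delta,1+\delta)$. Moreover, $F(t)-t/(2\delta)$ is nonincreasing. We claim that
\begin{equation}\label{F}
|\Delta_h^2F(t)|\leq1+2\delta,\quad t\in\mathbb R,\ h\geq0.
\end{equation}
By symmetry, assume that $t=1+r$ with $r\geq0$. The case $r=0$ is trivial. If $0<r<\delta$, then
\[
\Delta_h^2F(t)=F(1+h+r)-F(1+h-r)+1-r/\delta\in[-1,1].
\]
If $t\notin I$, at most one of the points $t\pm h$ lies in $I$. The triangle inequality gives the bound $1$, unless one of them lies in $I$ and $|F(t)|>1/8$. In that case $|t-3/2|<\delta/2$, so the other point is within $2\delta$ of $2$, where $|F|\leq2\delta$. This proves \eqref{F}.

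Let $\log\xi$ be uniformly distributed on $[2\log\varepsilon,\log\varepsilon]$, and put
\[
F_\varepsilon(t)=\E F(t-\xi),\qquad b_\varepsilon(t)=(1-t/\varepsilon^3)_+.
\]
The function $F_\varepsilon$ satisfies \eqref{F} and has Lipschitz constant $O(\varepsilon^{-2})$. As $\varepsilon\to0$, we have $F_\varepsilon(t)\to F(t-)$ for every $t$. This limit is $1/2$ at $t=1$ and $0$ at the other integers, and it tends to $-1/2$ as $t\downarrow1$.

On $[0,\infty)$, the second differences of $b_\varepsilon$ lie in $[0,1]$ and vanish unless $t-h<\varepsilon^3$. The total variation distance between the laws of $\xi$ and $2\xi$ tends to $0$. Hence, with $D(t)=F(2t)-2F(t)$, we have uniformly
\begin{equation}\label{end}
\Delta_h^2F_\varepsilon(t)=\begin{cases}\E D(t-\xi)+o(1),&0\leq t-h<\varepsilon^3,\\-\E D(2-t+\xi)+o(1),&2-\varepsilon^3<t+h\leq2.\end{cases}
\end{equation}

Now take $n=2$, $\chi=\psi$, and $c<\sqrt2$. If $[t-h,t+h]$ is short and $t-h<\varepsilon^3$, then $t\leq t_c+o(1)$, where $t_c=2c^2/(2+c^2)<1$. A symmetric statement holds at the right endpoint. Choose $\delta<1-t_c$. For $t<1-\delta$, we have
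\[
D(t)=-\sum_{l\geq1}2^{-l}\psi(2^l(2-2t)).
\]
Thus $|D(t)|\leq1/4$ there, and $D(t)=0$ for $t<3/4-\delta/4$. Since $t_1=2/3$, we put $\beta=1$ if $c=1$, and $\beta=3/4$ otherwise. By \eqref{F} and \eqref{end}, the function
\[
f(z)=F_\varepsilon(2z)+\beta\big(b_\varepsilon(2z)+b_\varepsilon(2-2z)\big),\quad0\leq z\leq1,
\]
satisfies $\om(f;c/\sqrt2)\leq1+2\delta+o(1)$. Letting $\varepsilon\to0$ and then $x\downarrow1/2$, we get
\[
B_2f(x)-f(x)\longrightarrow\frac34+\frac\beta2.
\]
This equals $5/4$ for $c=1$, and $9/8$ for any other $c<\sqrt2$. Since $\delta$ is arbitrarily small, the proofs of Theorems \ref{th1} and \ref{th3} are complete.

The following table compares the results, including those of the next section.
\begin{center}
\begin{tabular}{lcc}
\toprule
&$B_n$&$S_n$\\
\midrule
Step $1/\sqrt n$, earlier upper bound \cite{Paltanea04,AC23}&$2.5$&$2.43$\\
Step $1/\sqrt n$, range for the best uniform constant&$[5/4,11/6]$&$[1.05,1.62]$\\
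Step $1/\sqrt n$, limit of the best constant at irrational $x$&$1$&$1$\\
Step $2/\sqrt n$, best uniform constant&$1$&$1$\\
\bottomrule
\end{tabular}
\end{center}

\section{The Sz\'asz-Mirakyan operator}\label{sec4}

For functions on $[0,\infty)$, we now use the weight $\varphi(t)=\sqrt t$. Let $f$ be continuous, and suppose that the modulus appearing in the estimate under consideration is finite. Then the second differences of the sequence $f(k/n)$ are bounded, so that $f(k/n)=O(k^2)$. Hence the series
\[
S_nf(x)=e^{-nx}\sum_{k=0}^\infty f\left(\frac kn\right)\frac{(nx)^k}{k!},\quad x\geq0,
\]
converges. Denote by $\widetilde K_n(x)$ the least constant such that
\[
|S_nf(x)-f(x)|\leq\widetilde K_n(x)\,\om(f;1/\sqrt n)
\]
for all such $f$.

\begin{theorem}\label{th7}
(a) For every $n$ and every continuous $f$ with $\om(f;2/\sqrt n)<\infty$,
\[
\|S_nf-f\|\leq\om\left(f;\frac2{\sqrt n}\right).
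\]
The constant $1$ is best possible at each irrational $x>0$.

(b) For every $\varepsilon>0$, there is $\lambda>0$ such that $\widetilde K_n(x)\leq1+\varepsilon$ whenever $nx>\lambda$. Moreover, $\widetilde K_n(x)\geq1$ for irrational $x>0$.

(c) For every $n$,
\[
1.05<\frac12+\frac3{2e}\leq\sup_{x>0}\widetilde K_n(x)\leq\frac{19}{12}+\frac{e^{-5/4}}9<1.62.
\]
\end{theorem}
\textit{Proof}. By scaling, assume that $n=1$. Fix $x>0$. For an integer $N>x$, put $f_N(z)=f(Nz)$, $0\leq z\leq1$. Since $t(N-t)/N\leq t$, the modulus of $f_N$ on $[0,1]$ with step $c/\sqrt N$ is at most $\om(f;c)$. The binomial probabilities with parameters $N$ and $x/N$ are bounded by $x^k/k!$. Dominated convergence therefore gives
\[
B_Nf_N(x/N)-f_N(x/N)\longrightarrow S_1f(x)-f(x),\quad N\to\infty.
\]
The upper bounds in (a) and (b) now follow from Theorems \ref{th1} and \ref{th2}. The lower bounds follow from \eqref{saw}.

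The inequality $\log y\leq y-1$ gives $T_N(1-x/N)\leq x/N$. Hence, by \eqref{entropy} and \eqref{T},
\[
\widetilde K_1(x)\leq\frac{19}{12}+\frac{e^{-x}}9\left(x-\frac14\right)\leq\frac{19}{12}+\frac{e^{-5/4}}9.
\]

For the lower bound in (c), take $\chi=\psi_+$ and $f=F_\varepsilon+b_\varepsilon$ in Section \ref{sec3}. In this case, $D(t)=0$ for $t\leq1/2$, whereas $F(2t)\leq0\leq F(t)$ for $1/2<t<1$. Thus $D\leq0$ on $(-\infty,1)$. If $h\leq\sqrt t$ and $0\leq t-h<\varepsilon^3$, then $t\leq1+2\varepsilon^3$, so that $t-\xi<1$ for small $\varepsilon$. By \eqref{F} and \eqref{end}, we have $\om(f;1)\leq1+2\delta+o(1)$. Letting $\varepsilon\to0$ and then $x\downarrow1$, we obtain
\[
S_1f(x)-f(x)\longrightarrow\frac1e+\frac1{2e}+\frac12.
\]
It remains to let $\delta\to0$. \hfill$\Box$

\end{document}
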